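\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bmin}{\underline{\beta}}

\begin{document}

\title[A short analysis of linearized $\ell_q$ penalty methods]{A short convergence analysis of linearized $\ell_q$ penalty methods for nonconvex equality constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
El Bourkhissi and Necoara showed that their linearized $\ell_q$ penalty method, $q\in(1,2]$, finds an $\epsilon$-first-order solution of a smooth nonconvex problem with nonlinear equality constraints in $\bigO(\epsilon^{-2-(q-1)/q})$ outer iterations. We give a short, self-contained proof of this theorem that never differentiates the penalty. The bound on the regularization parameter follows from the triangle inequality after taking a $q$-th root. The rest follows by evaluating the linearized model at three explicit steps. As a by-product, we show that backtracking with a fixed lower bound on the regularization parameter needs only $\bigO(\epsilon^{-2})$ outer iterations.
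\end{abstract}

\keywords{Nonconvex optimization, nonlinear equality constraints, linearized $\ell_q$ penalty, iteration complexity}
\subjclass[2020]{68Q25, 90C26, 90C30}
\maketitle

\section{Introduction}

Nonlinear equality constraints describe the dynamics in optimal control and the orthogonality conditions in matrix optimization. A penalty method moves such constraints into the objective, and linearizing them inside the penalty makes each subproblem convex. This paper concerns the number of iterations that such a method needs.

\medskip
\noindent\textit{Related work:}
When the penalty is a norm, the triangle inequality shows that the regularized linear model is an upper bound on the penalty function. This fact underlies the modified Gauss--Newton scheme of Nesterov \cite{Nes07} and the $\bigO(\epsilon^{-2})$ bounds for Lipschitz composite problems in \cite{CGT11,DP19}. Exact penalties are studied further in \cite{DGO26}, and \cite{ZLLX26} obtains $\bigO(\epsilon^{-2})$ oracle complexity for a smoothed penalty that is still Lipschitz. A power of a norm is not Lipschitz, so these results do not cover it. For convex outer functions with Lipschitz gradient, Marumo, Okuno and Takeda \cite{MOT22} use the objective gap to control the linearized residual. Building on this idea, El Bourkhissi and Necoara \cite{EN24} obtain $\bigO(\epsilon^{-2.5})$ iterations for a linearized quadratic penalty method. For the classical quadratic penalty method, without linearization, see \cite{GG26}.

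The theorem considered here is \cite[Theorem 4.2]{EN25}, which gives $\bigO(\epsilon^{-2-(q-1)/q})$ iterations for all $q\in(1,2]$. We know of no other proof covering this range. The proof in \cite{EN25} has three stages. The first bounds the regularization parameter, using H\"older continuity of the gradient of $\|\cdot\|_q^q$ and a chain of H\"older and Young inequalities. The second compares two criticality measures, following \cite{CGT11}. The third analyzes the optimality conditions of a ball-constrained subproblem and compares its multiplier with that of a KKT point. For $q=2$, the argument in \cite{EN24} replaces the last two stages by a bound on the gradient of the penalty function and a separate count of two types of iterations.

\medskip
\noindent\textit{Contributions:}
We prove the theorem for the same algorithm, criticality measure and range of $q$, without using any lemma from the works above.

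(i) We replace the first stage by one application of the triangle inequality to the $q$-th root of the penalty term (Lemma \ref{lem:beta}). The use of the objective gap comes from \cite{MOT22,EN24,EN25}. Taking the root lets us combine it with the classical argument for norms \cite{Nes07}, and it gives the best possible constant.

(ii) We replace the other two stages by three evaluations of the model (Theorem \ref{thm:main}). A tangential step gives stationarity, a normal step gives feasibility, and a shortened step gives the iteration count. Tangential and normal steps are classical in sequential quadratic programming \cite[Chapter 18]{NW06}, and shortening a step by convexity is the device of \cite{CGT11}. No optimality condition, multiplier bound or reference KKT point is needed.

(iii) We add two results on which the main proof does not depend. Theorem \ref{thm:limit} recovers the statement of \cite{EN25} on limit points. Theorem \ref{thm:two} lowers the iteration bound to $\bigO(\epsilon^{-2})$ for backtracking with a fixed lower bound.

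\medskip
Section \ref{sec:prelim} gives the assumptions, Section \ref{sec:method} recalls the method, and Section \ref{sec:conv} contains the convergence theorems. The lemmas are proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec:prelim}

Let $f:\R^n\to\R$ and $F:\R^n\to\R^m$ be continuously differentiable, and let $J_F$ be the Jacobian of $F$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad F(x)=0 .
\end{equation}
Fix $q\in(1,2]$ and write $\|\cdot\|$ for the Euclidean norm. Recall that
\[
\|v\|\le\|v\|_q\le\kappa\|v\|\quad\forall v\in\R^m,\qquad\text{where }\kappa\triangleq m^{\frac1q-\frac12}.
\]
The assumptions are those of \cite{EN25}, with local smoothness understood as in Remark 2.2 there. Below, $\Sset$ is a compact set, independent of the accuracy and of the penalty parameter, that will contain the iterates.

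\begin{assumption}\label{as:1}
The sublevel sets of $f$ are compact. (We only use the consequence $\bar f\triangleq\inf f>-\infty$.)
\end{assumption}

\begin{assumption}\label{as:2}
The maps $\nabla f$ and $J_F$ are Lipschitz on a neighborhood of $\Sset$. There are $M_f,\sigma>0$ such that, for all $x\in\Sset$ and $\lambda\in\R^m$,
\[
\|\nabla f(x)\|\le M_f,\qquad \|J_F(x)^T\lambda\|\ge\sigma\|\lambda\|\quad\text{(LICQ)}.
\]
\end{assumption}

\begin{assumption}\label{as:3}
On the set $\{x:\|F(x)\|\le1\}$, the function $f$ is bounded above by some $\bar\alpha\in\R$.
\end{assumption}

For each $R>0$ there are then $L_f,L_F>0$ such that, for $x\in\Sset$ and $\|s\|\le R$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
f(x+s)-f(x)-\langle\nabla f(x),s\rangle&\le\tfrac{L_f}{2}\|s\|^2,\\
\|F(x+s)-F(x)-J_F(x)s\|&\le\tfrac{L_F}{2}\|s\|^2 .
\end{aligned}
\end{equation}
For small $s$ these are the usual Taylor estimates, and for the remaining $s$ the left-hand sides are bounded by compactness. If the derivatives are Lipschitz within distance $R$ of $\Sset$, their Lipschitz constants can be used. Lipschitz continuity enters our proofs only through \eqref{eq:taylor}, at the steps tried by the algorithm.

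\begin{definition}
A point $x$ is an \emph{$\epsilon$-first-order solution} of \eqref{eq:problem} if, for some $\lambda\in\R^m$,
\[
\|\nabla f(x)+J_F(x)^T\lambda\|\le C_1\epsilon\quad\text{and}\quad\|F(x)\|\le C_2\epsilon,
\]
where the constants $C_1,C_2$ do not depend on $\epsilon$.
\end{definition}

\section{The linearized $\ell_q$ penalty method}\label{sec:method}

For $\rho\ge1$, define the penalty term, the penalty function and its model by
\begin{gather*}
h(v)\triangleq\frac{\rho}{q}\|v\|_q^q,\qquad \Pen(x)\triangleq f(x)+h(F(x)),\\
\bar\Pen(x+s;x)\triangleq f(x)+\langle\nabla f(x),s\rangle+h\big(F(x)+J_F(x)s\big).
\end{gather*}
The decrease $\Pen(x)-\bar\Pen(x+s;x)$ predicted by the model is
\[
D_x(s)\triangleq-\langle\nabla f(x),s\rangle+h(F(x))-h\big(F(x)+J_F(x)s\big).
\]
The function $D_x$ is concave and $D_x(0)=0$. The criticality measure of \cite{EN25}, adapted there from \cite{CGT11}, is
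\[
\Psi_r(x)\triangleq\max_{\|d\|\le r}D_x(d).
\]
As in \cite{EN25}, the starting point satisfies $\|F(x_0)\|_q^q\le\min\{1,qc_0/\rho\}$ for a fixed $c_0>0$. By Assumption \ref{as:3},
\[
\Pen(x_0)-\bar f\le\Delta\triangleq\bar\alpha+c_0-\bar f ,
\]
and $\Delta>0$ does not depend on $\rho$. From now on, $L_f$ and $L_F$ are the constants in \eqref{eq:taylor} for $R\triangleq2M_f+\sqrt{2\Delta}$.

\begin{algorithm}[ht]
\caption{The qLP method of \cite{EN25}}\label{alg:qlp}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$ as above, $\rho\ge1$ and $\bmin\ge1$.
\For{$k=0,1,2,\dots$}
\State Find $\beta\ge\bmin$ such that the trial step
\[
s=\argmin_{d\in\R^n}\Big\{\bar\Pen(x_k+d;x_k)+\tfrac{\beta}{2}\|d\|^2\Big\}
\]
\Statex \hspace{\algorithmicindent}passes the test
\begin{equation}\label{eq:test}
\Pen(x_k+s)\le\bar\Pen(x_k+s;x_k)+\tfrac{\beta}{2}\|s\|^2 .
\end{equation}
\State Set $\beta_{k+1}=\beta$ and $x_{k+1}=x_k+s$.
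\EndFor
\end{algorithmic}
\end{algorithm}

The test \eqref{eq:test} and the minimality of $s$ give
\begin{equation}\label{eq:key}
\Pen(x_k)-\Pen(x_{k+1})\ge D_{x_k}(d)-\tfrac{\beta_{k+1}}{2}\|d\|^2\qquad\forall d\in\R^n .
\end{equation}
Taking $d=0$ shows that $\Pen(x_k)$ is nonincreasing. Hence $0\le\Pen(x_k)-\bar f\le\Delta$ for all $k$.

The next lemma says how large $\beta$ has to be. For $E>0$, put
\[
B(E)\triangleq L_f+\kappa L_F\,\rho^{\frac1q}\,(qE)^{1-\frac1q}.
\]

\begin{lemma}[Existence of $\beta_{k+1}$]\label{lem:beta}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $x_k\in\Sset$, and let $s$ be the trial step for some $\beta\ge\max\{1,B(E)\}$. Then $s$ passes the test \eqref{eq:test} if $\Pen(x_k)-\bar f\le E$ or, more generally, if
\begin{equation}\label{eq:budget}
h\big(F(x_k)+J_F(x_k)s\big)+\tfrac{\beta-L_f}{2}\|s\|^2\le E .
\end{equation}
\end{lemma}

\begin{proof}
See the Appendix.
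\end{proof}

In particular, every $\beta\ge\max\{\bmin,B(\Delta)\}$ is accepted. When the constants are unknown, \cite{EN25} uses the \emph{backtracking} scheme of \cite[Algorithm 2]{EN24}. With $\mu>1$ and $\beta_0\triangleq\bmin$, iteration $k$ first tries $\max\{\bmin,\beta_k/\mu\}$ and multiplies this value by $\mu$ until \eqref{eq:test} holds. The first trial value is at most $\beta_k$, and every rejected value is below $B(\Delta)$. Therefore backtracking gives
\begin{equation}\label{eq:betabar}
\bar\beta\triangleq\sup_{k\ge1}\beta_k\le\max\{\bmin,\mu B(\Delta)\}=\bigO\big(\bmin+\rho^{1/q}\big).
\end{equation}
The same bound holds for the explicit rule $\beta_{k+1}=\max\{\bmin,B(\Pen(x_k)-\bar f)\}$. (If $\Pen(x_k)=\bar f$, then $x_k$ already solves \eqref{eq:problem}.)

\begin{remark}\label{rem:sharp}
For $q=2$, the threshold $B(\Pen(x_k)-\bar f)$ is that of \cite{EN24}. The threshold in \cite[Lemma 3.3]{EN25} has $(3\cdot2^{2-q}\kappa^{q-1})^{1/q}$ in place of $\kappa$, so Lemma \ref{lem:beta} justifies it whenever $\kappa\le3\cdot2^{2-q}$. An example in the Appendix shows that no factor smaller than $\kappa$ works in general. Thus for larger $\kappa$ the factor in \cite{EN25} has to be increased to $\kappa$. This does not affect the order in $\rho$ or $\epsilon$.
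\end{remark}

\section{Convergence analysis}\label{sec:conv}

Throughout this section, as in \cite{EN25}, Assumptions \ref{as:1}--\ref{as:3} hold and the iterates of Algorithm \ref{alg:qlp} lie in $\Sset$. Unless stated otherwise, the $\beta_k$ may be chosen by any rule with $\bar\beta=\sup_k\beta_k<\infty$.

\subsection{Global asymptotic convergence}

The limit points are described by passing to the limit in \eqref{eq:key}.

\begin{theorem}[Limit points]\label{thm:limit}
Every limit point $x^*$ of $\{x_k\}$ satisfies, with $\lambda^*=\nabla h(F(x^*))$,
\[
\nabla\Pen(x^*)=\nabla f(x^*)+J_F(x^*)^T\lambda^*=0,\qquad
\|F(x^*)\|\le\Big(\frac{M_f}{\sigma\rho}\Big)^{\frac1{q-1}} .
\]
\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:key} tends to zero, so $D_{x^*}(d)\le\frac{\bar\beta}{2}\|d\|^2$ for all $d$. Hence $\nabla\Pen(x^*)=-\nabla D_{x^*}(0)=0$, and LICQ gives $\|\lambda^*\|\le M_f/\sigma$. Since $\rho\|v\|_q^q=\langle\nabla h(v),v\rangle\le\|\nabla h(v)\|\,\|v\|_q$, we have
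\begin{equation}\label{eq:euler}
\rho\|v\|_q^{q-1}\le\|\nabla h(v)\|\qquad\forall v\in\R^m .
\end{equation}
Taking $v=F(x^*)$ gives the last claim.
\end{proof}

\subsection{Global convergence rates}

We now prove the main theorem of \cite{EN25}, with explicit constants.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$. Every iterate with $\Psi_\epsilon(x_k)\le\epsilon^2$ satisfies
\begin{gather}
\|\nabla f(x_k)+J_F(x_k)^T\lambda_k\|\le\epsilon\quad\text{for some }\lambda_k\in\R^m,\label{eq:stat}\\
\|F(x_k)\|\le\max\Big\{\sigma\epsilon,\ \Big(\frac{q(M_f+1)}{\sigma\rho}\Big)^{\frac1{q-1}}\Big\}.\label{eq:feas}
\end{gather}
At most $2\bar\beta\Delta/\epsilon^2$ indices $k$ have $\Psi_\epsilon(x_k)>\epsilon^2$.

In particular, let $\rho=\Theta(\epsilon^{1-q})$ and $\bmin=\bigO(\rho^{1/q})$. Choose $\beta_k$ by backtracking, by the explicit rule, or in any other way with $\bar\beta=\bigO(\rho^{1/q})$. Then every iterate with $\Psi_\epsilon(x_k)\le\epsilon^2$ is an $\epsilon$-first-order solution of \eqref{eq:problem}, and one is reached within $\bigO\big(\epsilon^{-2-\frac{q-1}{q}}\big)$ iterations.
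\end{theorem}

\begin{proof}
Write $g=\nabla f(x_k)$, $c=F(x_k)$, $J=J_F(x_k)$ and $D=D_{x_k}$. Suppose first that $\Psi_\epsilon(x_k)\le\epsilon^2$, that is, $D(d)\le\epsilon^2$ whenever $\|d\|\le\epsilon$.

\smallskip
\emph{A tangential step.} The orthogonal projection of $g$ onto $\ker J$ has the form $p=g+J^T\lambda_k$. If $p\ne0$, take $d=-\epsilon p/\|p\|$. Since $Jd=0$, the penalty terms cancel and
\[
\epsilon^2\ge D(d)=-\langle g,d\rangle=\epsilon\|p\| .
\]
This proves \eqref{eq:stat}.

\smallskip
\emph{A normal step.} If $\|c\|>\sigma\epsilon$, put $\theta=\sigma\epsilon/\|c\|<1$ and take $d=-\theta J^T(JJ^T)^{-1}c$. Then $c+Jd=(1-\theta)c$, and $\|d\|\le\theta\|c\|/\sigma=\epsilon$ by LICQ. Since $(1-\theta)^q\le1-\theta$ and $\|c\|_q\ge\|c\|$,
\[
\epsilon^2\ge D(d)\ge-M_f\epsilon+\theta h(c)\ge\epsilon\Big(\frac{\sigma\rho}{q}\|c\|^{q-1}-M_f\Big).
\]
As $\epsilon\le1$, this proves \eqref{eq:feas}.

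\smallskip
\emph{A shortened step.} Suppose instead that $D(d)>\epsilon^2$ for some $\|d\|\le\epsilon$. Since $\beta_{k+1}\ge1$, concavity gives $D(d/\beta_{k+1})\ge D(d)/\beta_{k+1}$. Inserting $d/\beta_{k+1}$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:drop}
\Pen(x_k)-\Pen(x_{k+1})\ge\frac{D(d)}{\beta_{k+1}}-\frac{\epsilon^2}{2\beta_{k+1}}>\frac{\epsilon^2}{2\beta_{k+1}} .
\end{equation}
The total decrease of $\Pen$ is at most $\Delta$, so this happens at most $2\bar\beta\Delta/\epsilon^2$ times.

\smallskip
Finally, for $\rho=\Theta(\epsilon^{1-q})$ the right-hand side of \eqref{eq:feas} is $\bigO(\epsilon)$. By \eqref{eq:betabar}, the listed rules have $\bar\beta=\bigO(\rho^{1/q})=\bigO(\epsilon^{-(q-1)/q})$, which gives the stated rate.
\end{proof}

\begin{remark}
The parameter conditions are those of \cite{EN25}. Its choice $\rho=\bigO(1/\epsilon^{q-1})$ means a parameter of exactly this order, since the lower bound is used for feasibility. Its iteration count uses $\bmin\le\bar\beta=\bigO(\rho^{1/q})$; see \cite[(20)]{EN25}. Its further lower bound on $\rho$ in terms of a constant $\rho_0$ is not needed.
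\end{remark}

\subsection{Selection of the regularization parameter}

The proof of the main theorem is complete. We now show that the factor $\rho^{1/q}$ disappears under backtracking with a fixed $\bmin$. The reason is that a large $\beta$ can be rejected only when the model predicts a large decrease. Put
\[
\gamma\triangleq\rho^{-\frac1{q-1}}\le1,\qquad
\varphi_k(\beta)\triangleq\max_{d\in\R^n}\Big\{D_{x_k}(d)-\tfrac\beta2\|d\|^2\Big\}.
\]

\begin{lemma}\label{lem:reject}
There is $B_*\ge1$, depending only on $M_f,\sigma,L_f,L_F$ and $\kappa$, such that $\varphi_k(\beta)>\gamma$ whenever a value $\beta\ge B_*$ fails the test \eqref{eq:test} at $x_k$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:two}
Choose $\beta_k$ by backtracking and put $b=\mu\max\{\bmin,B_*\}$. For $0<\epsilon\le1$, the number of indices with $\Psi_\epsilon(x_k)>\epsilon^2$ is at most
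\[
\frac{2b\Delta}{\epsilon^2}+\frac{\mu\Delta}{\gamma}\big(1+\log_\mu\bar\beta\big).
\]
Hence, if $\bmin$ is independent of $\epsilon$ and $\rho=\Theta(\epsilon^{1-q})$, Algorithm \ref{alg:qlp} reaches an $\epsilon$-first-order solution within $\bigO(\epsilon^{-2})$ iterations.
\end{theorem}

\begin{proof}
Call iteration $k$ \emph{large} if $\beta_{k+1}>b$. By \eqref{eq:drop}, at most $2b\Delta/\epsilon^2$ of the other iterations have $\Psi_\epsilon(x_k)>\epsilon^2$. It remains to count the large ones.

Suppose that a large iteration contains a rejection. Its last rejected value is $\beta=\beta_{k+1}/\mu>B_*$; let $s$ be the corresponding trial step. By \eqref{eq:key} with $d=s/\mu$, concavity and Lemma \ref{lem:reject},
\[
\Pen(x_k)-\Pen(x_{k+1})\ge\varphi_k(\beta)/\mu>\gamma/\mu .
\]
So there are at most $\mu\Delta/\gamma$ such iterations.

A large iteration without a rejection has $k\ge1$ and $\beta_{k+1}=\beta_k/\mu$, so iteration $k-1$ is large too. The large iterations therefore split into blocks of consecutive indices. Each block starts with an iteration containing a rejection, and each later iteration of the block divides the parameter by $\mu$. Since $1\le\beta_k\le\bar\beta$, a block has length at most $1+\log_\mu\bar\beta$. This proves the bound.

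For $\rho=\Theta(\epsilon^{1-q})$ we have $\gamma=\Theta(\epsilon)$. By \eqref{eq:betabar}, the second term is then $\bigO(\epsilon^{-1}\log(2/\epsilon))$, and \eqref{eq:stat}--\eqref{eq:feas} give the last claim.
\end{proof}

\section{Conclusions}

The $\bigO(\epsilon^{-2-(q-1)/q})$ bound of \cite{EN25} follows from the triangle inequality for $h^{1/q}$ and three evaluations of the linearized model. Under backtracking with a fixed lower bound, the count improves to $\bigO(\epsilon^{-2})$ for every $q\in(1,2]$. Both bounds count outer iterations. We have not analyzed the cost of solving the subproblems, which may grow when the regularization is smaller.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:beta}.}
Write $x=x_k$, $w=F(x)+J_F(x)s$ and $t=\frac{\beta-L_f}{2}\|s\|^2\ge0$. Comparing $s$ with $d=0$ in the subproblem gives
\begin{equation}\label{eq:zero}
f(x)+\langle\nabla f(x),s\rangle+h(w)+\tfrac\beta2\|s\|^2\le\Pen(x).
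\end{equation}
In particular $\frac12\|s\|^2\le M_f\|s\|+\Delta$, so $\|s\|\le R$ and \eqref{eq:taylor} applies. By \eqref{eq:zero} and the first line of \eqref{eq:taylor},
\[
h(w)+t\le\Pen(x)-f(x+s)\le\Pen(x)-\bar f .
\]
Thus $h(w)+t\le E$ under either hypothesis of the lemma.

Now take $q$-th roots. The function $h^{1/q}=(\rho/q)^{1/q}\|\cdot\|_q$ is a norm, so
\begin{align*}
h(F(x+s))^{\frac1q}
&\le h(w)^{\frac1q}+\Big(\frac\rho q\Big)^{\frac1q}\frac{\kappa L_F}{2}\|s\|^2\\
&\le h(w)^{\frac1q}+\frac{t}{qE^{1-1/q}}
\le\big(h(w)+t\big)^{\frac1q}.
\end{align*}
The first step is the triangle inequality with \eqref{eq:taylor}, and the second is $\beta\ge B(E)$. The third holds because $\tau\mapsto\tau^{1/q}$ has slope at least $1/(qE^{1-1/q})$ on $(0,E]$. Hence $h(F(x+s))\le h(w)+t$. Adding the first line of \eqref{eq:taylor} gives \eqref{eq:test}. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:reject}.}
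Choose $B_*\ge1$ so that every $\beta\ge B_*$ satisfies
\[
L_f+\kappa L_F\Big(\frac{M_f+\sqrt{2\beta}}{\sigma}+2\Big)\le\beta .
\]
Let $\beta\ge B_*$ and $\varphi_k(\beta)\le\gamma$. We show that the trial step $s$ is accepted. Put $w=F(x_k)+J_F(x_k)s$. The subproblem is $\beta$-strongly convex, so $\frac\beta2\|s\|^2\le\varphi_k(\beta)\le\gamma\le1$. Its optimality condition is
\[
\nabla f(x_k)+J_F(x_k)^T\nabla h(w)+\beta s=0 .
\]
Together with LICQ and \eqref{eq:euler}, this gives $\rho\|w\|_q^{q-1}\le(M_f+\sqrt{2\beta})/\sigma$. Take $E=h(w)+\gamma$, so that \eqref{eq:budget} holds. Since $\tau\mapsto\tau^{1-1/q}$ is subadditive and $\rho^{1/q}\gamma^{1-1/q}=1$,
\[
B(E)\le L_f+\kappa L_F\big(\rho\|w\|_q^{q-1}+q^{1-\frac1q}\big)\le\beta .
\]
By Lemma \ref{lem:beta}, the test holds. \qed

\medskip
\noindent\textbf{The example for Remark \ref{rem:sharp}.}
Let $e=m^{-1/2}(1,\dots,1)^T$, so that $\|e\|=1$ and $\|e\|_q=\kappa$. For $(u,y)\in\R\times\R^m$ and $\eta>0$, put
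\[
f(u,y)=\tfrac12(u-1)^2+\tfrac12\|y\|^2,\qquad F(u,y)=\eta y+\big(1+\tfrac12u^2\big)e .
\]
Assumptions \ref{as:1} and \ref{as:2}, which are the ones required in \cite[Lemma 3.3]{EN25}, hold with $\bar f=0$, $L_f=L_F=1$ and $\sigma=\eta$. Fix $\rho$ and $\beta$. The trial step $(u,y)$ from the origin has $u=1/\beta$, and $y\to0$ as $\eta\to0$. The left-hand side of \eqref{eq:test} minus its right-hand side therefore tends to
\[
\frac{\rho\kappa^q}{q}\Big(\big(1+\tfrac12u^2\big)^q-1\Big)-\frac{\beta-1}{2}u^2\ \ge\ \frac{1+\rho\kappa^q-\beta}{2}\,u^2 .
\]
So each $\beta<1+\rho\kappa^q$ is rejected when $\eta$ is small enough. On the other hand,
\[
B\big(\Pen(0)-\bar f\big)=1+\kappa\rho^{\frac1q}\big(\tfrac q2+\rho\kappa^q\big)^{1-\frac1q}\sim\rho\kappa^q\qquad\text{as }\rho\to\infty .
\]
Hence the factor $\kappa$ in the definition of $B$ cannot be decreased.

\end{document}
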